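# The Sample Complexity of Pareto Front Identification with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples $K$ Gaussian arms in $\mathbb R^d$ and must return their Pareto set with probability at least $1-\delta$. For fixed $d$, Track-and-Stop does so with the optimal $T^*\log(1/\delta)$ samples as $\delta\to0$. We determine the optimal sample complexity, with its leading constant, uniformly in $d$, among strategies that treat the objectives symmetrically. The transportation cost behind $T^*$ is replaced by a divergence between Gaussian mixtures. A single strategy attains the optimum on all well-conditioned models when $d$ is at most polynomial in $\log(1/\delta)$. Conditioning is unnecessary for two arms and cannot be dropped for three. With many objectives, $T^*\log(1/\delta)$ can be polynomially too small, the stopping rule of Track-and-Stop can be polynomially suboptimal, and adding an arm can make the problem polynomially easier.

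## 1 INTRODUCTION

Pareto front identification asks for the arms of a vector-valued bandit that no other arm beats on every objective. Its first guarantees were stated in terms of coordinatewise gaps (Auer et al., 2016; Kone et al., 2023). crepon, Garivier and Koolen (2024) then computed the transportation cost in the lower bound of Garivier and Kaufmann (2016), which gave an asymptotically optimal Track-and-Stop algorithm. Their formula for removing an arm from the front is a sum over objectives. It therefore promises that small advantages can be pooled, saving up to a factor $d$ over gap-based guarantees. Later work studies this saving (Xue et al., 2026) and proposes cheaper algorithms (Kone et al., 2025; Das et al., 2025).

These optimality statements fix $d$ before letting $L=\log(1/\delta)$ grow. Yet pooling matters most when $d$ is large, as when a few systems are compared on hundreds of metrics. We ask how many samples are needed when $d$ is not small compared with $L$.

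Theorem 1 gives the optimum on every model, with a relative error that vanishes uniformly in $d$. Theorem 2 reduces it to a problem on $\mathbb R^{K-1}$ and attains it without knowing the model. Theorem 3 removes the conditioning assumption for two arms. Theorem 4 evaluates the optimum on two-arm models. Those with $T^*\asymp1$ fall into a hierarchy of rates
$$L^{1/3}d^{2/3},\qquad L^{1/5}d^{4/5},\qquad L^{1/7}d^{6/7},\ \dots$$
determined by Gauss quadrature. On a model of the first kind, the usual stopping rule needs $\Omega(d)$ samples, whatever its valid threshold and sampling rule.

We build on several ideas from elsewhere. Treating coordinates as a population goes back to Robbins (1951). Han and Niles-Weed (2024) and Liang and Han (2025) compare permuted and independent coordinates much more finely than we need. Lemma 1 is the duality of reverse information projections (Li, 1999; Grünwald et al., 2024; Larsson et al., 2025). Converses by reverse hypercontractivity are due to Liu et al. (2020), and our moment estimator follows Wu and Yang (2020). Degenne and Serré (2026) study optimal rates for general identification problems.

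The closest high-dimensional results concern a single test of an orthant. Juditsky and Nemirovski (2002) and Blanchard et al. (2018) obtain worst-case separation rates by moment matching, and Wei et al. (2019) study when likelihood ratio tests between cones are rate-optimal. Our results hold model by model, give exact constants, and allow adaptive sampling.

### 1.1 Setting

A model is a matrix $\mu\in\mathbb R^{K\times d}$ with $K\ge2$ distinct rows $\mu_k$. Its columns are denoted $\mu^j$. Pulling arm $k$ returns an independent $\mathcal N(\mu_k,I_d)$ reward. We write $\mu_k\preceq\mu_l$ for coordinatewise domination, $p(\mu)$ for the set of undominated arms, and $\operatorname{Alt}(\mu)$ for the closure of the set of models with a different Pareto set.

A strategy with stopping time $\tau$ is $\delta$-PAC if, on every model, it stops with a wrong answer with probability at most $\delta$. For an allocation $n\in(0,\infty)^K$, put $|n|=\sum_kn_k$ and
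$$D_n(\mu,\lambda)=\sum_k\frac{n_k}2\|\mu_k-\lambda_k\|^2,\qquad T^*(\mu)^{-1}=\sup_{|w|=1}\ \inf_{\lambda\in\operatorname{Alt}(\mu)}D_w(\mu,\lambda).$$
We evaluate sample complexity on models with $T^*(\mu)<\infty$. Non-integer allocations are simulated by rounding up and adding noise.

### 1.2 Symmetry

Pareto optimality depends neither on the order of the objectives nor on their origins. A strategy is *symmetric* if the conditional law of its decisions is unchanged when one permutation of the coordinates and one translation are applied to all rewards. Track-and-Stop and gap-based elimination are symmetric. The requirement excludes strategies that have been told which objectives favour which arm. Relabelling the arms plays the same role in Chen and Li (2016).

Accordingly, we project columns onto $V=\mathbf 1^\perp\subset\mathbb R^K$, which preserves differences between arms. Under allocation $n$, the projected columns of the empirical mean are independent $\mathcal N(\mu^j,\Sigma_n)$ vectors, where $\Sigma_n$ is the covariance on $V$ induced by $\operatorname{diag}(1/n_k)$. We write $\mathbb E_\mu^n$ for the corresponding expectation. Note that $\Sigma_{cn}=\Sigma_n/c$, and that $\Sigma_n\succeq I/b$ if all $n_k\le b$.

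Section 2 treats arbitrary models, Section 3 constructs the strategy, and Section 4 derives rates. Throughout, $K$ is fixed.

## 2 LOWER BOUND ON THE SAMPLE COMPLEXITY IN EVERY DIMENSION

For a probability measure $G$ on a Euclidean space, let $G^\Sigma=G*\mathcal N(0,\Sigma)$. For compactly supported $G$ and a nonempty closed set $\Lambda$, define
$$F(G,\Lambda,\Sigma)=\inf\{\mathrm{KL}(G^\Sigma\|H^\Sigma):H\text{ a probability measure on }\Lambda\}.$$
Let $O_\mu$ be the law on $V^d$ of $\mu$ with its columns uniformly shuffled, and set
$$J_\mu(n)=F\big(O_\mu,\operatorname{Alt}(\mu),\Sigma_n^{\oplus d}\big),\qquad T^{\rm mix}_\mu(L)=\inf\{|n|:J_\mu(n)\ge L\}.$$
Taking $H=O_\lambda$ and using convexity gives
$$J_\mu(n)\le\inf_{\lambda\in\operatorname{Alt}(\mu)}D_n(\mu,\lambda),\qquad\text{so}\qquad T_\mu^{\rm mix}(L)\ge LT^*(\mu).\tag{1}$$

**Theorem 1 (Optimal sample complexity).** For $\varepsilon\in(0,1)$ there is $\delta_0(K,\varepsilon)>0$ such that, for all $\delta\le\delta_0$, all $d$ and all $\mu$:

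1. every symmetric $\delta$-PAC strategy satisfies $\mathbb P_\mu\big(\tau\le(1-\varepsilon)T_\mu^{\rm mix}(L)\big)\le\varepsilon$;
2. some symmetric $\delta$-PAC strategy, depending on $\mu$, satisfies $\mathbb E_\mu\tau\le(1+\varepsilon)T_\mu^{\rm mix}(L)+2K$.

The proof uses two lemmas, proved in Appendix A. Call $\psi$ a *score* for $(\Lambda,\Sigma)$ if $\mathbb Ee^{\psi(y+Z)}\le1$ for all $y\in\Lambda$, where $Z\sim\mathcal N(0,\Sigma)$.

**Lemma 1 (Duality).** The infimum defining $F$ is attained by some $H$, and it equals the maximum of $\int\psi\,dG^\Sigma$ over scores. An optimal score is $\psi=\log(dG^\Sigma/dH^\Sigma)$, which has at most quadratic growth.

**Lemma 2 (Smoothing).** Let $c>1$, $Z\sim\mathcal N(0,\Sigma)$ and $Z'\sim\mathcal N(0,\Sigma/c)$. Let $Q$ be convolution with $\mathcal N(0,(1-1/c)\Sigma)$. For every $y$, every $\psi$ of at most quadratic growth, every $0\le f\le1$ and every $u\ge0$,

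- (a) $\log\mathbb Ee^{cQ\psi(y+Z')}\le c\log\mathbb Ee^{\psi(y+Z)}$;
- (b) $\mathbb E\log Qf(y+Z')\ge\frac c{c-1}\log\mathbb Ef(y+Z)$;
- (c) $\mathbb P\big(\log (Qe^\psi)(y+Z')\le\mathbb E\psi(y+Z)-u\big)\le e^{-(c-1)u}$.

By (a), if $\psi$ is a score for $\Sigma$, then $cQ\psi$ is a score for $\Sigma/c$. Hence
$$F(G,\Lambda,\Sigma/c)\ge cF(G,\Lambda,\Sigma)\qquad(c\ge1).\tag{2}$$
By data processing, $J_\mu$ is nondecreasing in each $n_k$. It is positive, since Gaussian convolution is injective and the infimum is attained. Thus $T^{\rm mix}_\mu$ is finite and $T^{\rm mix}_\mu(cL)\le cT^{\rm mix}_\mu(L)$.

*Proof of Theorem 1.* Write $T=T_\mu^{\rm mix}(L)$. We use Lemma 2 with $c=1+\eta$.

*Part 1.* Take $\eta=\varepsilon/3$ and $t=(1-\varepsilon)T$, and suppose that $\mathbb P_\mu(\tau\le t)>\varepsilon\ge2\delta$. On $\{\tau\le t\}$, round the pull counts $N_k(\tau)$ up to positive multiples of $\eta t/K$. There are at most $M=(K/\eta+1)^K$ possible results, each of size at most $(1+\eta)t$. For one of them, $n$, the event
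$$E=\{N(\tau)\le n,\ \text{the answer is }p(\mu)\}$$
has $\mathbb P_\mu(E)\ge\varepsilon/(2M)$.

Represent the rewards of arm $k$ as increments of a Brownian motion with drift $\mu_k$, observed up to time $n_k$. Its bridge is independent of its endpoint and has the same law in every model. By symmetry, $\mathbb P_\lambda(E)=\mathbb E_\lambda^nf$ for a permutation-invariant $f:V^d\to[0,1]$ that does not depend on $\lambda$. Correctness and continuity give $\mathbb E^n_\lambda f\le\delta$ on $\operatorname{Alt}(\mu)$.

Therefore $L+\log Qf$ is a score at allocation $cn$. By Lemma 2(b), for large $L$,
$$J_\mu(cn)\ge L-(1+1/\eta)\log(2M/\varepsilon)\ge L/c.$$
By (2), $T\le c^2|n|\le c^3(1-\varepsilon)T<T$, a contradiction.

*Part 2.* Choose $n$ with $J_\mu(n)\ge L$ and $|n|\le cT$. By (2), at allocation $icn$ there is a score $\psi_i$ with mean at least $icL$ under the shuffled model. Averaging it over column permutations gives an invariant score, by Jensen's inequality, with that mean under $\mu$.

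In round $i=1,2,\dots$, draw a fresh sample of allocation $ic^2n$, and answer $p(\mu)$ if $\log Qe^{\psi_i}\ge i(L+1)$. By Markov's inequality, the total error probability is at most $\sum_ie^{-i(L+1)}\le\delta$. By Lemma 2(c), each round fails under $\mu$ with probability at most $\gamma=e^{-\eta(\eta L-1)}$. Hence
$$\mathbb E_\mu\tau\le\frac{c^3T}{(1-\gamma)^2}+\frac K{1-\gamma}.$$
Choose $\eta$ small and then $L$ large. ∎

## 3 ATTAINING THE BOUND WITH A SINGLE STRATEGY

Theorem 1 involves measures in dimension $(K-1)d$ and a strategy tuned to $\mu$. We remove both features, starting from the decomposition in Lemma 1 of crepon et al. (2024). A nonempty set $P$ differs from $p(\lambda)$ exactly when the model $\lambda$ lies in one of the following *pieces of $P$*:

- a removal piece $\{\lambda_k\preceq\lambda_l\}$, for distinct $k,l\in P$;
- if $P\ne[K]$, the addition piece, where some $k\notin P$ is dominated by no arm of $P$.

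Let $G_\mu$ be the empirical distribution of the columns of $\mu$ in $V$, and let $\Lambda_{kl}=\{y\in V:y_k\le y_l\}$. The *evidence* $I_q(n)$ against a piece $q$ is, in the two cases,
$$R_{kl}(n)=d\,F(G_\mu,\Lambda_{kl},\Sigma_n),\qquad A_P(\mu,n)=\inf_{\lambda\in q}D_n(\mu,\lambda).$$
The second quantity is the one computed by the cell enumeration of crepon et al. Define the mean-field time
$$T^{\rm mf}_\mu(L)=\inf\{|n|:I_q(n)\ge L\text{ for every piece }q\text{ of }p(\mu)\}.$$
Each $I_q$ is nondecreasing and satisfies $I_q(cn)\ge cI_q(n)$ for $c\ge1$.

Let $\bar\mu$ be the mean of the projected columns, and put
$$\operatorname{rad}(\mu)=\max_j\|\mu^j-\bar\mu\|,\quad \operatorname{sd}(\mu)^2=\frac1d\sum_j\|\mu^j-\bar\mu\|^2,\quad\Delta_{kl}^2=\frac1d\|(\mu_k-\mu_l)_+\|^2.$$
We write $\mu\in\mathcal M_\kappa$ if $\operatorname{rad}(\mu)\le\kappa\operatorname{sd}(\mu)$ and $\operatorname{rad}(\mu)\le\kappa\Delta_{kl}$ for all distinct $k,l\in p(\mu)$. Every model belongs to some $\mathcal M_\kappa$. Membership is preserved by rescaling and by replicating all objectives. It places no lower bound on the gaps of dominated arms.

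**Theorem 2 (A uniformly optimal strategy).** Fix $K,\kappa,\zeta$ and $\varepsilon\in(0,1)$. There are $\delta_0,C>0$ such that the following holds for $\delta\le\delta_0$ and $d\le L^\zeta$.

1. Every symmetric $\delta$-PAC strategy satisfies $\mathbb P_\mu\big(\tau\le(1-\varepsilon)T^{\rm mf}_\mu(L)\big)\le\varepsilon$ for all $\mu\in\mathcal M_\kappa$.
2. One symmetric strategy, $\delta$-PAC on all models, satisfies
$$\mathbb E_\mu\tau\le(1+\varepsilon)T^{\rm mf}_\mu(L)+C$$
for all $\mu\in\mathcal M_\kappa$ with $T_\mu^{\rm mf}(L)\le1/\delta$.

The last condition only serves to absorb the iterated-logarithm cost of an unknown scale. For two arms, Appendix C proves more.

**Theorem 3 (Two arms).** Let $K=2$ and $\varepsilon>0$. For $\delta\le\delta_0(\varepsilon)$ and $\log d\le L^{1/5}$, one symmetric $\delta$-PAC strategy satisfies $\mathbb E_\mu\tau\le(1+\varepsilon)T_\mu^{\rm mix}(L)+C(\varepsilon)$ on every model with $T_\mu^{\rm mix}(L)\le1/\delta$.

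From now on, $\eta\le1/50$ is a small constant chosen from $\varepsilon$. Constants $C$ may depend on $K,\kappa,\zeta,\eta$, whereas those in $O(\eta)$ are absolute. Terms $o(1)$ vanish as $L\to\infty$, uniformly over the models considered.

### 3.1 Evidence against removing a point

Put $v^2=1/n_k+1/n_l$. The removal cost in Lemma 2 of crepon et al. is $D_{kl}(n)=d\Delta_{kl}^2/(2v^2)$.

**Lemma 3 (Removal evidence).** We have
$$(1-\eta)D_{kl}(n)-\tfrac d2\log(1/\eta)\le R_{kl}(n)\le D_{kl}(n).\tag{3}$$
Now let $k,l\in p(\mu)$ be distinct, and let $S\subseteq[d]$ contain every $j$ with $\mu_k^j>\mu_l^j$. Suppose the columns in $S$ lie in a ball of radius $w$ for the norm $\|\cdot\|_{\Sigma_n^{-1}}$, and let $G_S$ be their empirical distribution. Then
$$J_\mu(n)\le|S|\,F(G_S,\Lambda_{kl},\Sigma_n)+(1+w)^{K-1}(1+\log d).\tag{4}$$

*Proof.* For the upper bound in (3), move each column to its nearest point of $\Lambda_{kl}$ in the norm $\|\cdot\|_{\Sigma_n^{-1}}$ and use convexity of KL. For the lower bound, apply Jensen's inequality to the score
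$$y\mapsto(1-\eta)\frac{(y_k-y_l)_+^2}{2v^2}-\frac12\log(1/\eta).$$

For (4), put $m=|S|$. Let $\phi_j$ be the density of the observation of column $j$, and let $g$ be their average over $S$. Let $\bar P$ be the joint law of these $m$ observations after shuffling. Let $H$ attain $F(G_S,\Lambda_{kl},\Sigma_n)$, with smoothed density $h$.

Draw the columns in $S$ independently from $H$, keep the others, and shuffle. This gives a measure on $\operatorname{Alt}(\mu)$. By data processing, and because $\bar P$ has marginals $g$,
$$J_\mu(n)\le\mathrm{KL}(\bar P\|h^{\otimes m})=\mathrm{KL}(\bar P\|g^{\otimes m})+m\,\mathrm{KL}(g\|h).$$

Apply the chain rule to the first term. By convexity, revealing the labels of the columns already seen can only increase each summand. When $i$ labels remain, the next observation then has density $g_i$, the average of $\phi_j$ over a uniform $i$-subset of $S$. The variance bound for sampling without replacement gives, pointwise,
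$$\mathbb E(g_i-g)^2\le\frac1{im}\sum_{j\in S}\phi_j^2\le\frac gi\max_{j\in S}\phi_j.$$
Since $\mathrm{KL}\le\chi^2$, the first term is at most $\sum_{i\le m}i^{-1}\int\max_{j\in S}\phi_j$. After whitening, the means lie in a cube of half-side $w$, so the integral is at most $(1+w)^{K-1}$. ∎

By (3), $T_\mu^{\rm mf}(L)\sim LT^*(\mu)$ when $d=o(L)$. This recovers the classical characteristic time.

*Proof of Theorem 2, part 1.* Let $J_\mu(n)\ge L$, $b=|n|$ and $n'=n+(\eta b/K)\mathbf 1$. By (1), the addition evidence and the costs $D_{kl}$ of Pareto pairs are all at least $L$ at $n'$.

If $D_{kl}(n')\ge d\log(1/\eta)/(2\eta)$, then (3) gives $R_{kl}(n')\ge(1-2\eta)L$. Otherwise $b\Delta_{kl}^2\le C$, so $b\operatorname{rad}(\mu)^2\le C$. Then (4), with $S=[d]$ and $w\le C$, gives
$$R_{kl}(n')\ge L-C(1+\log d)\ge(1-2\eta)L.$$
Thus $T^{\rm mf}_\mu(L)\le\frac{1+\eta}{1-2\eta}T^{\rm mix}_\mu(L)$, and Theorem 1 applies. ∎

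### 3.2 Evidence against adding a point

Adding a point involves few objectives, which is why its transportation cost needs no correction. The function $A_P$ is invariant under our symmetries, so we may evaluate it on unprojected matrices.

**Lemma 4 (Addition evidence).** For all $x,x'$,
$$\big|\sqrt{A_P(x,n)}-\sqrt{A_P(x',n)}\big|\le\sqrt K\max_{k,j}\sqrt{n_k}\,|x_k^j-x_k'^j|.$$
The function $\Psi(x)=(1-\eta)A_P(x,n)-K\log(1/\eta)$ is a score for the addition piece, and
$$\mathbb E_\mu^n\Psi\ge(1-\eta)\big(\sqrt{A_P(\mu,n)}-C\sqrt{\log2d}\big)_+^2-C.$$

*Proof.* The piece is the union, over $k\notin P$ and maps $\varphi:P\to[d]$, of the sets
$$\{\lambda:\lambda_k^{\varphi(l)}>\lambda_l^{\varphi(l)}\text{ for all }l\in P\}.$$
Each set constrains at most $2K$ entries. The weighted distance to it is 1-Lipschitz in those entries, which proves the first claim.

If the true model lies in one of these sets, resetting those entries to their means shows that $2A_P$ is at most a $\chi^2_{2K}$ variable. As $\mathbb Ee^{(1-\eta)\chi^2_{2K}/2}=\eta^{-K}$, the function $\Psi$ is a score. The last claim follows from the first, the Gaussian maximal inequality and Jensen's inequality. ∎

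### 3.3 The strategy

We must learn the allocation and the scores from a small fraction of the budget, even when the whole budget would not reveal the sign of any individual gap. The next lemma, proved in Appendix B, does this. Let $\mathcal A_b$ be the finite set of allocations with $|n|\le b$ whose entries are positive multiples of $\eta b/K$.

**Lemma 5 (Learning the evidence).** From two independent pilot samples of allocation $(\eta^2b/K)\mathbf 1$, one can construct symmetrically a number $\hat I_q(n)$ and a score $\Psi_{q,n}$ for each piece $q$ and each $n\in\mathcal A_b$. If $L$ is large, $d\le L^\zeta$ and $\mu\in\mathcal M_\kappa$, then with probability at least $1-4\eta^2$ the following holds for all $\ell\ge L$ and $n\in\mathcal A_b$:

- (a) for every piece, $\hat I_q(n)\ge\ell$ implies $\mathbb E^n_\mu\Psi_{q,n}\ge(1-3\eta)\ell$;
- (b) for every piece of $p(\mu)$, $I_q(n)\ge\ell$ implies $\hat I_q(n)\ge(1-3\eta)\ell$.

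In round $i=1,2,\dots$, set $b_i=K\eta^{-2}(1+\eta)^i$ and $\ell_i=L+2\log(i+1)$. Use fresh samples as follows.

1. Draw the two pilots for budget $b_i$.
2. Look for a nonempty $P$ and an $n\in\mathcal A_{b_i}$ such that $\hat I_q(n)\ge(1+5\eta)\ell_i$ for all pieces $q$ of $P$. If there are none, end the round.
3. Draw a sample of allocation $(1+\eta)n$. Stop and answer $P$ if $\log Qe^{\Psi_{q,n}}\ge\ell_i$ for all these pieces, where $Q$ uses $c=1+\eta$.

*Proof of Theorem 2, part 2.* If $P$ is wrong, the true model lies in one of its pieces. Conditionally on the pilots, the test for that piece passes with probability at most $e^{-\ell_i}$. Since $\sum_ie^{-\ell_i}\le\delta$, the strategy is $\delta$-PAC on all models.

Write $T=T_\mu^{\rm mf}(L)$. On the event of Lemma 5, every score used in step 3 has mean at least $(1-3\eta)(1+5\eta)\ell_i\ge(1+\eta)\ell_i$. By Lemma 2(c), step 3 then fails with probability at most $K^2e^{-\eta^2L}\le\eta^2$.

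On the same event, step 2 succeeds whenever
$$b_i\ge(1+10\eta)(\ell_i/L)T.\tag{5}$$
Indeed, multiply a nearly optimal allocation for $L$ by $(\ell_i/L)(1+5\eta)/(1-3\eta)$. Its size is then at most $(1-\eta)b_i$, so it rounds up to an element of $\mathcal A_{b_i}$, and Lemma 5(b) applies.

For large $L$, the ratio $b_i/\ell_i$ increases with $i$. Hence (5) holds from some first round $i_*$ onwards. Since $T\le e^L$, we have $i_*\le CL$. It follows that $\ell_{i_*}\le(1+\eta)L$ and $b_{i_*}\le(1+14\eta)T+C$.

Including rounding, the pilots of round $i$ cost at most $4\eta^2b_i$ and step 3 costs at most $(1+2\eta)b_i$. Also $\sum_{i\le i_*}b_i\le2b_{i_*}/\eta$. A round executes step 3 without stopping with probability at most $5\eta^2$. Up to round $i_*$, pilots and unsuccessful tests therefore cost $O(\eta)b_{i_*}$ in expectation, and there is at most one successful test.

Rounds are independent, so later rounds cost at most $\sum_{a\ge1}(5\eta^2)^a\,2(1+\eta)^ab_{i_*}=O(\eta)b_{i_*}$ in expectation. Altogether, $\mathbb E_\mu\tau\le(1+O(\eta))T+C$. ∎

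## 4 RATES AND SEPARATIONS

The results of this section are proved in Appendix D. Fix a distribution $G$ on $\mathbb R$ with finitely many atoms, rational weights, and atoms of both signs. Consider two-arm models in which the entries of $\sqrt d(\mu_1-\mu_2)$ have empirical distribution $G$. Neither $T^*(\mu)$ nor the conditioning of $\mu$ depends on $d$. The classical lower bound is thus of order $L$, while gap-based guarantees are of order at least $dL$.

Recall that the $r$-node Gauss quadrature of $G$ is the distribution with $r$ atoms that has the same first $2r-1$ moments as $G$.

**Theorem 4 (Hierarchy of rates).** Let $r\ge2$ be the least number of nodes for which this quadrature has nodes of both signs. Assume that $0$ is not a node of the $(r-1)$-node quadrature. Then, for $L\le d$ and with constants depending only on $G$,
$$T^{\rm mf}_\mu(L)\asymp d\,(L/d)^{1/(2r-1)}.$$
Each $r\ge2$ occurs, for $G_r=(1-\epsilon)\operatorname{Unif}\{-1,\dots,-(r-1)\}+\epsilon\operatorname{Dirac}(1)$ with small rational $\epsilon>0$.

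By Theorem 2, this is the optimal sample complexity for small $\delta$ and $L\le d\le L^\zeta$. The usual stopping rule can miss it by a polynomial factor.

**Proposition 1 (The likelihood ratio rule is suboptimal).** Let $G$ put mass $2/3$ at $-1$ and $1/3$ at $1$, and let $L\le d\le L^\zeta$. Consider any $\delta$-PAC strategy that first pulls each arm once, stops when
$$\inf_{\lambda\in\operatorname{Alt}(\hat\mu_t)}D_{N(t)}(\hat\mu_t,\lambda)>\beta(t,\delta,d)$$
for a deterministic threshold $\beta$, and answers $p(\hat\mu_t)$. For an absolute $c>0$, we have $\mathbb P_\mu(\tau\le cd)\to0$ as $\delta\to0$. The optimum on this model is of order $L^{1/3}d^{2/3}$.

The cost $D_{kl}$ depends only on arms $k$ and $l$. The evidence $R_{kl}$ also depends on the other arms, because they help to tell the objectives apart.

**Proposition 2 (An additional arm can help).** For every $r$, one can add a third Pareto optimal arm to the model given by $G_r$, keeping the first two Pareto optimal, so that $T^{\rm mf}_\mu(L)\le C_rL^{1/3}d^{2/3}$ for $L\le d$.

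Such an addition cannot decrease $T^*$. The same effect shows that Theorem 2 needs some assumption on the model.

**Proposition 3 (No strategy is optimal on all three-arm models).** Let $K=3$, let $L$ be large and let $d\ge L$. For every $\delta$-PAC strategy there is a model with $T_\mu^{\rm mix}(L)\le CL$ and $\mathbb E_\mu\tau\ge\sqrt{dL}/4$, where $C$ is absolute.

## 5 CONCLUSION

With many objectives, the cost of removing an arm from the front becomes a divergence between Gaussian mixtures. In the range of Theorem 2, the cost of adding an arm keeps its classical form. Together they give the exact first-order sample complexity.

Our results concern sample complexity at small risk and fixed $K$. We make no claim about running time or about performance at moderate risk. It remains open to treat a growing number of arms, and to extend Theorem 2 beyond polynomially many objectives.

## A Proofs of Lemmas 1 and 2: Duality and smoothing

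*Proof of Lemma 1.* Let $g,h,\phi_y$ be the densities of $G^\Sigma$, $H^\Sigma$ and $\mathcal N(y,\Sigma)$. Sub-probability measures on $\Lambda$ form a vaguely compact set. On this set $h(x)$ is continuous in $H$ and uniformly bounded, so $\int g\log(g/h)$ is lower semicontinuous by Fatou's lemma. A minimizer therefore exists. It has mass one, since otherwise rescaling would improve it.

For $y\in\Lambda$, optimality gives $\int g\,t^{-1}\log(1+t(\phi_y/h-1))\le0$. Monotone convergence as $t\downarrow0$ yields $\int\phi_yg/h\le1$. Thus $\log(g/h)$ is a score with mean $F$. No score has a larger mean, by the Donsker–Varadhan inequality. Finally, $g$ and $h$ are bounded above, and bounded below by multiples of Gaussian densities, which gives the growth bound. ∎

*Proof of Lemma 2.* After standardizing $y+Z$ and $y+Z'$, the operator $Q$ becomes the Ornstein–Uhlenbeck operator $U$ with correlation $c^{-1/2}$. Let $q-1=c(p-1)$ and $f\ge0$. For Gaussian norms, with $\|f\|_0=e^{\mathbb E\log f}$, we have
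$$\|Uf\|_q\le\|f\|_p\ \text{ if }p>1\ \text{(Nelson, 1973)},\qquad\|Uf\|_q\ge\|f\|_p\ \text{ if }p<1\ \text{(Borell, 1982)}.$$

For (a), which is the exponential form of Bakry and Émery (1985), take $f=e^{\psi/p}$, use $Uf\ge e^{U\psi/p}$, and let $p\to\infty$. For (b), take $q=0$ and $p=1-1/c$, and use $f^p\ge f$. For (c), take $p=0$ to obtain $\mathbb E(Ue^\psi)^{1-c}\le e^{(1-c)\mathbb E\psi}$, and apply Markov's inequality. ∎

## B Proof of Lemma 5: Learning the evidence

We first record a version of the standard comparison of Gaussian mixtures by their moments. Write $m_\alpha(G)=\int y^\alpha dG$, and let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials.

**Lemma 6.** If $G$ and $G'$ are supported in the ball of radius $\rho$ about $0$, then
$$\chi^2\big(G^{I/t}\,\|\,G'^{\,I/t}\big)\le e^{3t\rho^2/2}\sum_\alpha(3t)^{|\alpha|}\frac{(m_\alpha(G)-m_\alpha(G'))^2}{\alpha!}.$$
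The terms of the sum with $|\alpha|=a$ total at most $4(3t\rho^2)^a/a!$.

*Proof.* Rescale to $t=1$. Let $g,g'$ be the two densities and $\phi$ the standard Gaussian density. Then
$$f:=\frac{g-g'}\phi=\sum_\alpha\frac{m_\alpha(G)-m_\alpha(G')}{\alpha!}\mathrm{He}_\alpha.$$
Jensen's inequality gives $g'(x)/\phi(x)\ge e^{\langle m,x\rangle-\rho^2/2}$, where $m$ is the mean of $G'$. By Cauchy–Schwarz, $\chi^2\le e^{3\rho^2/2}\|f\|_4^2$. Nelson's inequality bounds $\|f\|_4^2$ by the stated sum. The last claim follows from Jensen's inequality and $\sum_{|\alpha|=a}y^{2\alpha}/\alpha!=\|y\|^{2a}/a!$. ∎

**Lemma 7 (Stability of the optimal score).** Suppose every point in the support of $G$ is within $\|\cdot\|_{\Sigma^{-1}}$-distance $w$ of $\Lambda$. Let $\psi$ be the optimal score of Lemma 1, let $m\ge1$, and suppose $R=mF(G,\Lambda,\Sigma)\ge1$. For any $G'$, with $\chi=\chi^2(G'^{\,\Sigma}\|G^\Sigma)$,
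$$m\int\psi\,dG'^{\,\Sigma}\ge R-\sqrt{m\chi R\,(2w^2+4\log m+20)}.$$

*Proof.* Take expectations under $G^\Sigma$. We have $\mathbb Ee^{-\psi}=1$. Compare each Gaussian component with one centred in $\Lambda$ at distance at most $w$. Cauchy–Schwarz and the score property give $\mathbb Ee^{\psi/2}\le e^{w^2/2}$. Thus $\mathbb Ee^{|\psi|/2}\le2e^{w^2/2}$.

Put $B=2w^2+4\log(64m)$. Since $x^2\le32e^{|x|/4}$,
$$\mathbb E\,\psi^2\mathbf 1_{|\psi|>B}\le64e^{w^2/2-B/4}=1/m.$$
Also $x^2\le(2+|x|)(e^{-x}-1+x)$ for all real $x$, and $\mathbb E(e^{-\psi}-1+\psi)=R/m$. Therefore $\mathbb E\psi^2\le(3+B)R/m$. By Cauchy–Schwarz, changing the measure changes the mean of $\psi$ by at most $\sqrt{\chi\,\mathbb E\psi^2}$. ∎

*Proof of Lemma 5.* The evidence and the class $\mathcal M_\kappa$ are invariant under $(\mu,n)\mapsto(\sqrt s\mu,n/s)$. We may therefore assume that the pilots $Y,Y'$ have unit noise and that $b=K/\eta^2$. Put $u=\sqrt b$.

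*Addition pieces.* Take $\hat I_q(n)=A_P(Y,n)$ and the score of Lemma 4. With probability at least $1-\eta^2$, all entries of the noise in $Y$ are at most $C\sqrt{\log2d}=o(\sqrt L)$ in absolute value. Lemma 4 then gives (a) and (b).

*Removal pieces.* Let $z\in V$ be the mean of the columns of $Y'$. By Markov's inequality, with probability at least $1-2\eta^2$,
$$\sum_j\|Y^j-\mu^j\|^2\le du^2,\qquad\|z-\bar\mu\|\le u.\tag{6}$$
We work on this event, where $|\operatorname{sd}(Y)-\operatorname{sd}(\mu)|\le u$. The construction depends on how $\operatorname{sd}(Y)$ compares with $u_1=u+2\kappa u/\eta$.

*Case 1: $\operatorname{sd}(Y)\ge u_1$.* Put $\theta=\mu_k-\mu_l$, $a=(Y_k-Y_l)_+$ and $\xi=u\sqrt{2d}$. By (6), $\|Y_k-Y_l-\theta\|\le\xi$. Define
$$\hat I_q(n)=\frac{\|a\|^2}{2v^2}\mathbf 1\{\|a\|\ge\xi/\eta\},\qquad\Psi_{q,n}(x)=\frac{\langle a,x_k-x_l\rangle-\|a\|^2/2}{v^2}.$$
This is a score because $a\ge0$. The inequality $\langle a,\theta\rangle\ge\|a\|^2-\xi\|a\|$ gives (a).

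If $k,l\in p(\mu)$, then $\Delta_{kl}\ge\operatorname{sd}(\mu)/\kappa\ge2u/\eta$, that is, $\|\theta_+\|\ge\sqrt2\,\xi/\eta$. Hence
$$\|a\|\ge\|\theta_+\|-\xi\ge\max\{\xi/\eta,(1-\eta)\|\theta_+\|\}.$$
Together with (3), this gives (b).

*Case 2: $\operatorname{sd}(Y)<u_1$.* All columns of $\mu$ now lie in the ball $\mathcal B$ with centre $z$ and radius $\rho=\kappa(u_1+u)+u\le C$. Take $z$ as the origin of orthonormal coordinates, and set
$$M=\Big\lceil\frac{\log L}{\sqrt{\log\log L}}\Big\rceil,\qquad\hat m_\alpha=\frac1d\sum_j\mathrm{He}_\alpha(Y^j).$$
Choose a probability measure $\hat G$ on $\mathcal B$ that minimizes
$$\mathcal E(G)=\sum_{|\alpha|\le M}\frac{(m_\alpha(G)-\hat m_\alpha)^2}{\alpha!}.$$
Set $\hat I_q(n)=dF(\hat G,\Lambda_{kl},\Sigma_n)$ if $\mathcal B$ meets $\Lambda_{kl}$, and $\hat I_q(n)=0$ otherwise. With $\hat\psi$ the optimal score for $\hat G$, set $\Psi_{q,n}(x)=\sum_j\hat\psi(x^j)$. This is a score because the columns are independent.

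To control $\hat G$, condition only on $z$, which is independent of $Y$. Then $\hat m_\alpha$ is unbiased for $m_\alpha(G_\mu)$. In one dimension,
$$\mathbb E\,\mathrm{He}_a(y+Z)^2=a!\sum_i\binom ai\frac{y^{2i}}{i!}\le a!(1+y^2)^a.$$
So $\mathbb E\,\mathcal E(G_\mu)\le C^M/d$ whenever $\mathcal B$ contains all the columns. Outside one more event of probability at most $\eta^2$, we therefore have $\mathcal E(\hat G)\le\mathcal E(G_\mu)\le C^M/d$, after increasing $C$.

Apply Lemma 6 with $t=b$, followed by data processing. For every $n\in\mathcal A_b$, both $\chi^2$ divergences between $\hat G^{\Sigma_n}$ and $G_\mu^{\Sigma_n}$ are at most
$$\frac{C^M}d+\frac{C^M}{M!}\le\frac{\sqrt L}d.$$
The last inequality holds because $C^M=L^{o(1)}$, $M!$ exceeds every fixed power of $L$, and $d\le L^\zeta$.

If $\mathcal B$ meets $\Lambda_{kl}$, Lemma 7 applies with $m=d$ and $w=2\rho\sqrt b$. Its error term is $o(R)$ for $R\ge L$. Applied from $\hat G$ to $G_\mu$, it proves (a). If $k,l\in p(\mu)$, some column lies in $\Lambda_{kl}$, so $\mathcal B$ does meet $\Lambda_{kl}$. Lemma 7 from $G_\mu$ to $\hat G$, followed by Lemma 1, then proves (b). ∎

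## C Proof of Theorem 3: Two arms

Here $J_\mu(n)$ depends on $n$ only through $1/n_1+1/n_2$, so equal allocations are optimal. For a budget $b$ and a level $\ell\ge L$, we first build a procedure that may abstain. It uses at most $(1+2\eta)b+4$ pulls and errs with probability at most $3e^{-\ell}$. It answers with probability $1-o(1)$ whenever
$$J_\mu(b/2,b/2)\ge(1+3\eta)\ell.\tag{7}$$

Draw a pilot of size $\eta^2b$ and a main sample of size $(1+\eta)b$, both equally split. Rescale $\theta=\mu_1-\mu_2$ so that budget $b$ corresponds to unit noise. The pilot gives independent $W_j\sim\mathcal N(\theta_j,\eta^{-2})$. The procedure returns a candidate set if all its pieces are rejected.

*Addition pieces.* Reject if $\log Qe^\Psi\ge\ell$, with the score of Lemma 4. This test has level $e^{-\ell}$. If the candidate singleton is $p(\mu)$ and (7) holds, the score has mean at least $(1+\eta)\ell$ by (1). Lemma 2(c) gives power $1-o(1)$.

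*Removal pieces.* We test $\theta\le0$; the other piece is symmetric. Put $h=\eta^{-1}\sqrt{2(\ell+\log2d)}\le C\sqrt\ell$. With probability at least $1-e^{-\ell}$, all pilot errors are at most $h$ in absolute value. Reject at once if $\max_jW_j>h$. Otherwise let $S=\{j:W_j\ge-h\}$, and do not reject if $S$ is empty.

When the pilot errors are at most $h$, the set $S$ contains every positive coordinate, and $|\theta_j|\le2h$ on $S$. If $p(\mu)=\{1,2\}$, then (4) and (7) give
$$|S|\,F(G_S,(-\infty,0],1)\ge(1+3\eta-o(1))\ell.\tag{8}$$

We approximate $G_S$ from a finite list, by moment matching in the manner of Ghosal and van der Vaart (2001). Cover $[-2h,2h]$ by $O(h)$ disjoint unit intervals. For each interval, classify probability measures on it by their first $\lceil2\log(d\ell)\rceil$ moments about its centre, to precision $1/(d\ell)$. Keep one representative of each class. Let $\mathcal G$ contain all mixtures of one representative per interval, with weights that are multiples of $1/|S|$. Then
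$$\log|\mathcal G|\le Ch\log^2(d\ell)=o(\ell).$$

For each $G'\in\mathcal G$, let $\Psi_{G'}$ be the sum over $S$ of its optimal score. Reject if $\log Qe^{\Psi_{G'}}\ge\ell+\log|\mathcal G|$ for some $G'$. Including the immediate rejection, the level is at most $2e^{-\ell}$.

By Lemma 6 and joint convexity of $\chi^2$, some $G'\in\mathcal G$ is within $C/(d\ell)^2$ of $G_S$ in both $\chi^2$ divergences after smoothing. Apply Lemma 7 from $G_S$ to $G'$ and then back, with $w\le2h+1$. By (8), $\Psi_{G'}$ has mean at least $(1+3\eta-o(1))\ell$. Lemma 2(c) gives power $1-o(1)$.

*The sequential strategy.* Pull the arms alternately. At times $t_i=2\lceil\eta^{-2}(1+\eta)^i\rceil$, $i\ge1$, run the procedure twice with $\ell_i=L+2\log(i+1)+2$. The first run uses all samples so far, and the second uses those drawn since $t_{i-1}$. The total error probability is at most $6\sum_ie^{-\ell_i}\le\delta$.

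Write $T=T_\mu^{\rm mix}(L)$. By (2), a run satisfies (7) once it has $(1+6\eta)(\ell_i/L)T+4$ samples. As in Section 3.3, the first run does so at a time $t_{i_*}\le(1+O(\eta))T+C$. The second runs are independent and do so for all $i\ge i_*+C$. Thus $\mathbb P_\mu(\tau>t_i)=o(1)$ for $i\ge i_*$, and beyond round $i_*+C$ this probability is at most $o(1)^{\,i-i_*-C}$. Summing over rounds gives $\mathbb E_\mu\tau\le(1+o(1))t_{i_*}$. ∎

## D Proofs for Section 4: Rates and separations

**Lemma 8 (Polynomial certificates).** Let $G$ be compactly supported on $\mathbb R^k$. If a polynomial $f$ of degree at most $m$ satisfies $f\le0$ on $\Lambda$ and $\int f\,dG>0$, then $F(G,\Lambda,I/t)\ge ct^m$ for some $c>0$ and all $t\le1$.

*Proof.* For a polynomial $P$ and a standard Gaussian $Z$,
$$\mathbb E\big[P(y+Z)e^{-\|y+Z\|^2/2}\big]=2^{-k/2}e^{-\|y\|^2/4}\,\mathbb EP(y/2+Z/\sqrt2).$$
The induced linear map on polynomials of degree at most $m$ is triangular and invertible. The coefficients of $t^{m/2}f(y/\sqrt t)$ are bounded for $t\le1$. Hence there are uniformly bounded functions $h_t$ with
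$$\mathbb Eh_t(\sqrt t\,y+Z)=t^{m/2}f(y)e^{-t\|y\|^2/4}.$$
This is nonpositive on $\Lambda$, and its $G$-average is at least $c't^{m/2}$ for small $t$. Pinsker's inequality proves the claim for small $t$, and monotonicity extends it to $t\le1$. ∎

*Proof of Theorem 4.* Let $F_*(t)$ be the smaller of the values $F(G,\Lambda,1/t)$ for the two closed half-lines $\Lambda$ ending at $0$. Equal allocations are optimal, so
$$T^{\rm mf}_\mu(L)=4d\inf\{t:F_*(t)\ge L/d\}.$$
By (2), it suffices to show that $F_*(t)\asymp t^{2r-1}$ for $t\le1$.

Let $P$ be the Lagrange polynomial of a positive node of the $r$-node quadrature. Then $yP(y)^2$ has degree $2r-1$ and is nonpositive for $y\le0$. Its $G$-integral is positive because the quadrature is exact for it. A negative node handles the other half-line, and Lemma 8 gives the lower bound.

For the upper bound, the nodes of the $(r-1)$-node quadrature all have the same strict sign, say negative. Let $\mathbf J$ be the $r\times r$ tridiagonal Jacobi matrix of $G$. Its leading block of size $r-1$ has those nodes as eigenvalues, so this block is negative definite. For $a\le2r-2$, the moment $m_a(G)=(\mathbf J^a)_{11}$ does not involve $\mathbf J_{rr}$.

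Replace $\mathbf J_{rr}$ by a sufficiently negative number. By the Schur complement, the matrix becomes negative definite. Its spectral measure at the first basis vector is then supported on $(-\infty,0)$ and shares the first $2r-2$ moments of $G$. Lemma 6 gives $F_*(t)\le Ct^{2r-1}$.

Finally, $G_r$ is its own $r$-node quadrature. The form $P\mapsto\int yP(y)^2\,dG_r$ on polynomials of degree at most $r-2$ is negative definite at $\epsilon=0$, hence also for small $\epsilon$. All quadratures with fewer nodes therefore have only negative nodes. ∎

*Proof of Proposition 1.* A matrix with equal rows is a limit both of models with front $\{1\}$ and of models with front $\{2\}$. Under any such matrix, $\mathbb P(\tau\le d)\le2\delta$.

Draw the rewards of both arms in advance. For integer counts $n$ with $|n|\le d$, let $X_n=(\hat\mu_1-\hat\mu_2)/v$. When the empirical front is $\{1,2\}$, the stopping statistic is
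$$\tfrac12\min\{\|(X_n)_+\|^2,\|(X_n)_-\|^2\}.$$
By Gaussian concentration and a union bound, with probability $1-o(1)$ all these norms are within $C\sqrt{\log d}$ of their root mean squares. With equal rows, the root mean squares are $\sqrt{d/2}$. Since the strategy then survives to time $d$ with probability at least $1-2\delta$, its threshold must satisfy
$$\sqrt{2\beta(t,\delta,d)}\ge\sqrt{d/2}-C\sqrt{\log d}\qquad(2\le t\le d).$$

Under $\mu$, the coordinates of $X_n$ have means $\pm a$, where $a^2=1/(dv^2)\le|n|/(4d)$. Taylor's formula gives
$$\mathbb E\|(X_n)_+\|^2\le d\big(\tfrac12-\tfrac13\sqrt{2/\pi}\,a+a^2\big).$$
For $|n|\le cd$ with $c$ small, this root mean square is at most $\sqrt{d/2}-c'a\sqrt d$. On the concentration event, stopping correctly by time $cd$ thus requires $a^2d\le C\log d$ at $n=N(\tau)$.

Fix such an $n$, and replace both rows of $\mu$ by their $n$-weighted mean. Under this matrix, the likelihood ratio of $\mu$ for these samples has second moment $e^{a^2d}\le d^C$. By Cauchy–Schwarz, $\mathbb P_\mu(N(\tau)=n)\le\sqrt{2\delta d^C}$. The sum over at most $d^2$ allocations tends to zero, and incorrect answers have probability at most $\delta$. The optimal rate follows from Theorems 2 and 4 with $r=2$. ∎

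*Proof of Proposition 2.* Let the columns of $\sqrt d\,\mu$ be $(-i,0,1)$ for the atom $-i$ of $G_r$, and $(1,0,-1)$ for the atom $1$. The two types of column order the arms in opposite ways, so all three arms are Pareto optimal.

For each ordered pair $(k,l)$, the difference $y_k-y_l$ is positive on all columns of one type. One of the functions $y_3-y_2\pm1$ vanishes exactly on the other type. With that sign, $(y_k-y_l)(y_3-y_2\pm1)^2$ satisfies Lemma 8 with $m=3$. Allocating $td$ pulls to each arm therefore gives evidence at least $cdt^3$ for $t\le1$. Together with (2), this proves the claim. ∎

*Proof of Proposition 3.* For $\sigma\in\{\pm1\}^d$ and a large $M$, consider the model with columns
$$\mu^j=(\sigma_j/\sqrt d,\ -\sigma_j/\sqrt d,\ -Mj).$$
Put $t=\lfloor\sqrt{dL}/2\rfloor$, and let $E$ be the event of answering $\{1,2\}$ by time $t$. By continuity, $E$ has probability at most $\delta$ at $\sigma=0$.

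With $t$ samples per arm, the likelihood ratio of the uniform mixture over $\sigma$ against $\sigma=0$ has second moment $\cosh(2t/d)^d\le e^{L/2}$. The average of $\mathbb P_\sigma(E)$ is thus at most $\delta^{1/4}$. At least half of the sign vectors have $d/4$ or more entries of each sign. For one of them, $\mathbb P_\sigma(\tau\le t)\le2\delta^{1/4}+\delta\le1/2$, so $\mathbb E_\sigma\tau\ge\sqrt{dL}/4$.

Now consider a symmetric strategy tuned to this $\sigma$. It pulls arms 1 and 3 once and sorts the objectives by the difference of the rewards. For large $M$, this recovers their labels with probability at least $0.9$. With $CL$ fresh pulls per arm, it then runs three tests of level $\delta$:

- a linear test of $\mu_1\preceq\mu_2$ on the objectives labelled $+$;
- a linear test of $\mu_2\preceq\mu_1$ on the objectives labelled $-$;
- a test requiring a significant advantage of arm 1 over arm 3 on every objective.

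It answers $\{1,2\}$ if all three succeed, and otherwise never stops. Whenever that answer is wrong, one of the three null hypotheses holds, so the strategy is $\delta$-PAC. Since $\|(\mu_1-\mu_2)_\pm\|\ge1$, it stops on our model with probability greater than $1/2$. Theorem 1 with $\varepsilon=1/2$ gives $T^{\rm mix}_\mu(L)\le CL$. ∎
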